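# Pattern-Tree Size Governs Size Generalization in Bounded-Weight Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) that fits small graphs can fail on large graphs whose local structures it has never seen. General guarantees against this failure bound the degrees, assume a graph limit, or replace sum aggregation by a bounded operation. We study plain sum-aggregation ReLU GNNs with categorical features on arbitrary graphs. We assume that the student and the teacher producing the labels both have depth $d$ and bounded weights, and we take the worst case over such pairs.

We first prove, for every random graph model and for both node and graph tasks, that the size-generalization gap vanishes if and only if the size of the depth-$d$ pattern tree has a bounded moment on the scale of the loss. On preferential attachment graphs with degree exponent $\tau$, with error measured per node, this happens exactly when $\lfloor d/2\rfloor<\tau-2$.

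For node tasks we then give rates. Agreement on all trees with at most $N$ nodes bounds the error on every graph by $O(N^{-1/(2d-1)})$ times the pattern-tree size, at any width. For a large enough fixed width and feature set, the optimal rate is $\Theta(1/N)$ at depths one and two and $\Theta(N^{-1/2})$ at depth three. At larger depths it lies between $N^{-1/\lceil d/2\rceil}$ and $N^{-1/(d-1)}$.

## 1. Introduction

The weights of a GNN can be applied to a graph of any size. Labels, however, are often affordable only for small graphs. It is therefore important to know when accuracy on small graphs carries over to large ones.

Yehudai et al. (2021) related this question to local structure. A depth-$d$ GNN sees only the *$d$-pattern* of a node. They proved that when large graphs contain new $d$-patterns, some global minima of the training loss are arbitrarily wrong on them. They observed failures on Erdős–Rényi, point cloud and preferential attachment (PA) graphs, and the failures grew with depth. They also found that it helps to pretrain on node counts of the *pattern tree*, the tree of all walks of length at most $d$ from a node.

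Their bad minima may use arbitrarily large weights, whereas their networks are trained with weight decay. Pattern discrepancy also leaves one of their experiments unexplained. On Barabási–Albert graphs the $d$-pattern distribution converges as the graph grows (Berger et al., 2014), and yet networks of depth two and three fail. Later positive results avoid the combination of unnormalized sums and growing degrees (Sec. 8). We therefore ask: **once the weights are bounded, what decides whether a sum-aggregation GNN generalizes to larger graphs, and how large must the training graphs be?**

We answer in the student–teacher setting, in the worst case over ReLU networks with bounded weights. The deciding quantity is the number of nodes in the pattern tree, which is the sum of the entries of the pretraining target of Yehudai et al. After division by this number, the network becomes an averaging procedure. Every local structure, however large and irregular, can then be imitated by a small tree.

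This paper makes three contributions. (1) We give a necessary and sufficient condition for size generalization on any random graph model, and evaluate it exactly for PA graphs. (2) For node tasks, we show that fitting all trees with $(1/\varepsilon)^{O(d)}$ nodes gives error at most $\varepsilon$ times the pattern-tree size on all graphs. (3) We show that, with enough features and width, the exponent must grow linearly in $d$. We determine it at fixed width for $d\le3$.

## 2. Preliminaries

**Notation.** Graphs are finite, simple and undirected. Each node $v$ has a feature $c_v$ in a finite set $C$ and a set of neighbors $\mathcal N(v)$. The adjacency matrix is $A$. Norms are Euclidean for vectors and spectral for matrices.

**Graph neural networks.** We use the architecture of Morris et al. (2019), as Yehudai et al. do. Let $\mathbf h^{(0)}_v$ be the one-hot encoding of $c_v$, let $\sigma$ be the ReLU, and for $1\le k\le d$ set

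$$\mathbf h^{(k)}_v=\sigma\Big(W_2^{(k)}\mathbf h^{(k-1)}_v+\sum_{u\in\mathcal N(v)}W_1^{(k)}\mathbf h^{(k-1)}_u+\mathbf b^{(k)}\Big).$$

For node tasks the output is $F(G,v)=\langle\mathbf a,\mathbf h^{(d)}_v\rangle$. For graph tasks it is $F(G)=\langle\mathbf a,\sigma(U\sum_v\mathbf h_v^{(d)}+\mathbf b)\rangle$.

Fix $d\ge1$ and $B>0$. The class $\mathcal F$ consists of all such networks, of any width, whose matrices and vectors have norm at most $B$. The subclass of width at most $w$ is $\mathcal F_w$. The symbol $\lesssim$ hides a factor depending only on $d$, $B$ and $|C|$. The factor in $\lesssim_w$ may also depend on $w$.

**Pattern trees.** Let $\omega_k(v)=(A^k\mathbf 1)_v$ be the number of walks of length $k$ from $v$. This is the size of level $k$ of the pattern tree. Put

$$T_k(v)=\sum_{j=0}^k\omega_j(v),\qquad L_k(v)=\big((I+A)^k\mathbf 1\big)_v=\sum_{j=0}^k\binom kj\omega_j(v).$$

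Thus $T_d(v)$ is the pattern-tree size, and $T_k\le L_k\le2^kT_k$. If $v$ is not isolated, then $\omega_k(v)$ is nondecreasing in $k$, so $T_k(v)\le(k+1)\omega_k(v)$. A *bounce* at $x$ is a pair of steps $x\to y\to x$.

## 3. Overview

### 3.1 The generalization gap

A *model* is any sequence $(P_n)$, where $P_n$ is a distribution on graphs with at most $n$ nodes. For a graph task, a *sample* $z$ is a graph $G\sim P_n$. For a node task it is a pair $(G,v)$ with $v$ uniform in $G$. We write $T(z)=T_d(v)$ for node samples and $T(z)=\sum_vT_d(v)$ for graph samples. We define $L(z)$ and $\omega(z)$ from $L_d$ and $\omega_d$ in the same way.

Errors are measured on a *scale* $s(z)$. The *per-node scale* is $s=1$ for node tasks and $s=|V(G)|$ for graph tasks. We allow any scale at least this large, for example $s=T$. Given $q\ge1$, a student $F$ and a teacher $F^*$, define

$$R_n=\mathbb E_{z\sim P_n}\Big(\frac{|F(z)-F^*(z)|}{s(z)}\Big)^q,\qquad \operatorname{gap}(N)=\sup_{F,F^*\in\mathcal F}\Big(\sup_nR_n-\max_{n\le N}R_n\Big).$$

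If $\operatorname{gap}(N)\to0$, then low risk on sizes up to a large enough $N$ certifies low risk on all sizes.

### 3.2 Outline of the argument

**(i) Sums become averages.** After division by $L$, finitely many cells of samples describe all bounded networks up to any given accuracy (Sec. 4).

**(ii) One moment decides generalization.** The gap tends to zero when $T/s$ has a bounded $q$-th moment. Otherwise it is infinite for every $N$ (Sec. 5).

**(iii) Small trees imitate all nodes, at a cost that grows with depth.** Only the last two levels of a large pattern tree carry much weight, and a small tree can reproduce their effect. Conversely, a deep network can recognize structure that no small graph has (Sec. 6).

**(iv) Normalization removes the bad minima.** With weight decay and the scale $s=T$, every global minimum generalizes on that scale (Sec. 7).

## 4. GNNs average over their pattern trees

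We first remove the biases.

**Definition 4.1.** A *homogeneous network* has one-hot inputs $\mathbf h^0_v$ and states $\mathbf h^k_v=\Phi_k(\mathbf h_v^{k-1},\sum_{u\in\mathcal N(v)}\mathbf h_u^{k-1})$, where for all $t\ge0$

$$\Phi_k(t\mathbf x,t\mathbf y)=t\,\Phi_k(\mathbf x,\mathbf y),\qquad\|\Phi_k(\mathbf x,\mathbf y)-\Phi_k(\mathbf x',\mathbf y')\|\le\|\mathbf x-\mathbf x'\|+\|\mathbf y-\mathbf y'\|.$$

By induction, $\|\mathbf h^k_v\|\le L_k(v)$. Write $\mathbf H(z)=\mathbf h^d_v$ for node samples and $\mathbf H(z)=(\sum_v\mathbf h^d_v,1)$ for graph samples.

**Lemma 4.2.** *For $F,F^*\in\mathcal F_w$ there are a homogeneous network of width at most $2w+1$ and a positively homogeneous function $\Psi$ with Lipschitz constant $\lesssim1$ such that $F-F^*=\Psi(\mathbf H)$. In particular, $|F-F^*|\lesssim T$.*

Now put $\mathbf g^k_v=\mathbf h^k_v/L_k(v)$. Homogeneity gives the identity

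$$\mathbf g_v^k=\Phi_k\Big(p_v\,\mathbf g_v^{k-1},\sum_{u\in\mathcal N(v)}p_u\,\mathbf g_u^{k-1}\Big),\qquad p_u=\frac{L_{k-1}(u)}{L_k(v)}.\tag{1}$$

The weights $p_u$ sum to one over $\mathcal N(v)\cup\{v\}$, and they do not depend on the network. A sum-aggregation network is therefore an averaging network multiplied by a walk count.

**Theorem 4.3.** *For every $\varepsilon>0$, the set of all samples has a finite partition such that, for all $F,F^*\in\mathcal F$, the function $(F-F^*)/L$ varies by at most $\varepsilon$ on each cell.*

There is no restriction on size, degree or width. The proofs are in Appendix A.

## 5. When bad global minima persist

**Theorem 5.1.** *Fix a model, a task type, a scale $s$ and $q\ge1$. Let $M=\sup_n\mathbb E_{P_n}(T/s)^q$.*

*(a) If $M<\infty$, then $\operatorname{gap}(N)\to0$.*

*(b) If $M=\infty$, then $\operatorname{gap}(N)=\infty$ for every $N$. In fact, some $F\in\mathcal F_1$ agrees with the teacher $F^*=0$ on every graph with at most $N$ nodes and has $\sup_nR_n=\infty$.*

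The condition involves neither the features nor any convergence of the model. It holds automatically for $s=T$, even when different sizes share no $d$-patterns. Part (b) shows that $T$ is, up to a constant factor, the smallest scale that works for every model.

**Examples.** Take the per-node scale. For $G(n,p)$ with fixed $p>0$, the average degree diverges, so $M=\infty$.

For $G(n,c/n)$, a fixed graph with $j$ components has $O(n^j)$ copies in expectation. Applying this to unions of walks gives $M<\infty$ for all $d$ and $q$. These two cases agree with the failure and the success in Figure 3(a,b) of Yehudai et al.

PA graphs are more delicate, because their average degree is bounded while their hubs grow. Fix an integer $m\ge1$ and $\delta>-m$. Start with two nodes joined by $m$ edges. Each new node sends $m$ edges, one at a time, to earlier nodes chosen with probability proportional to their current degree plus $\delta$. At the end, merge parallel edges and assign features in any way. The degree distribution has power-law exponent $\tau=3+\delta/m$.

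**Theorem 5.2.** *Use the per-node scale, with $q=1$ for node tasks or $q\in\{1,2\}$ for graph tasks. On the PA model, $\operatorname{gap}(N)\to0$ if and only if*

$$\lfloor d/2\rfloor<\tau-2.$$

The Barabási–Albert case is $\tau=3$, where only depth one generalizes. This is consistent with the PA experiment of Yehudai et al., in which depths two and three fail. It also shows that vanishing $d$-pattern discrepancy is not sufficient, even with bounded weights. Both theorems are proved in Appendix B.

## 6. How large must the training graphs be?

Theorem 5.1 gives no rate. For node tasks we now prove rates that hold on every test graph.

**Theorem 6.1.** *Let $F,F^*\in\mathcal F$ and $\gamma\ge0$. Suppose that $|F-F^*|\le\gamma T_d$ at every node of every tree with at most $N$ nodes. Then at every node $v$ of every graph $G$,*

$$|F(G,v)-F^*(G,v)|\lesssim\big(\gamma+N^{-1/(2d-1)}\big)T_d(v).$$

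*If moreover $F,F^*\in\mathcal F_w$ and $d\ge2$, then both of the following hold:*

$$|F(G,v)-F^*(G,v)|\lesssim_w(\gamma+N^{-1})\,T_d(v)+T_{d-2}(v),$$

$$|F(G,v)-F^*(G,v)|\lesssim_w\big(\gamma+N^{-1/(d-1)}\big)T_d(v).$$

The proof, in Appendix C, builds a small tree whose root has approximately a scaled copy of the state of $v$. The obstacle is that edges are undirected: thinning the neighbors of a node also changes the messages they receive back. We keep the first $d-2$ levels thin and put almost all nodes in the last two. A walk that turns back early then has too few steps left to reach the heavy levels. This construction costs the term $T_{d-2}$, and an inequality for walk counts shows that this term is relatively small whenever the pattern tree is large.

The loss with depth cannot be avoided.

**Theorem 6.2.** *Let $|C|\ge2d+1$. There is a width $w_0=w_0(d,|C|)$ such that, for every $N$, some $F\in\mathcal F_{w_0}$ vanishes at every node of every graph with at most $N$ nodes and satisfies*

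$$F(G,v)\gtrsim N^{-1/\lceil d/2\rceil}\,T_d(v)$$

*at a node $v$ of some tree $G$. For $d\le2$, one feature suffices.*

The network checks that its input looks like a subdivided tree with branching $K$. Bounces at high-degree nodes amplify any defect enough for bounded weights to detect it. The proof is in Appendix D.

Let $E_d(N)$ be the supremum of $|F-F^*|/T_d$ over all nodes of all graphs, and over all $F,F^*\in\mathcal F_w$ that agree on graphs with at most $N$ nodes. For fixed $|C|\ge2d+1$ and $w\ge w_0$, the two theorems give the following.

| Depth | $E_d(N)$ | Training size for $E_d\le\varepsilon$ |
|---|---|---|
| $d=1,2$ | $\Theta(N^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| $d=3$ | $\Theta(N^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| $d\ge4$ | $\Omega(N^{-1/\lceil d/2\rceil})$ and $O(N^{-1/(d-1)})$ | $\Omega(\varepsilon^{-\lceil d/2\rceil})$ and $O(\varepsilon^{-(d-1)})$ |

Depth thus hurts in two ways. It enlarges the scale $T_d$, and it slows convergence on that scale.

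## 7. Towards training that generalizes

**Normalizing the loss.** The number $T(z)$ costs $d$ sparse matrix–vector products and needs no labels. We suggest using it as the scale.

**Corollary 7.1.** *Fix any model, let $s=T$ and $\lambda>0$, and let the teacher have parameter vector $\theta^*$ with $\|\theta^*\|\le B$. Take a student of the same depth and at least the same width. Every global minimizer of $\sum_{n\le N}R_n+\lambda\|\theta\|^2$ satisfies*

$$\sup_nR_n\le\lambda B^2+\operatorname{gap}(N),$$

*and $\operatorname{gap}(N)\to0$.*

*Proof.* The teacher, padded with zeros, has objective value at most $\lambda B^2$. A minimizer therefore has $\|\theta\|\le B$ and $\max_{n\le N}R_n\le\lambda B^2$. It lies in $\mathcal F$, and Theorem 5.1(a) applies with $M=1$. ∎

**One labeled example.** Yehudai et al. observed that a single label from the target distribution already helps. On featureless graphs of high degree this has a short explanation.

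**Proposition 7.2.** *Let $|C|=1$ and consider only graphs of minimum degree at least $\Delta\ge1$. If $F,F^*\in\mathcal F$ agree on one sample, then $|F-F^*|\lesssim T/\Delta$ on all samples.*

*Proof.* Apply Lemma 4.2, and put $\mathbf u^0=1$ and $\mathbf u^k=\Phi_k(0,\mathbf u^{k-1})$. Induction gives $\|\mathbf h^k_v-\omega_k(v)\mathbf u^k\|\le L_k(v)-\omega_k(v)$. For $k=d$ the right side is at most $2^d\omega_d(v)/\Delta$. Hence $(F-F^*)/\omega$ is within $O(1/\Delta)$ of a constant that does not depend on the sample. Agreement on one sample makes this constant $O(1/\Delta)$. ∎

## 8. Related work

**Size generalization.** Transferability results compare graphs that approach a common limit (Ruiz et al., 2020; Le & Jegelka, 2023; Levin et al., 2025). Xu et al. (2021) and Nerem et al. (2025) prove extrapolation for particular tasks.

The closest work is Wittig et al. (2026). They show that Lipschitz networks which fit a finite cover of the input space generalize to all sizes, for normalized sum, mean, max and min aggregation. Nerem et al. (2026) extend this to random features and admit unnormalized sums when degrees are bounded. Theorem 4.3 follows this covering approach, which builds on iterated degree measures (Böker et al., 2023). Identity (1) is what brings unnormalized sums with unbounded degrees within its reach.

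To our knowledge, the criterion of Sec. 5 and the size bounds of Sec. 6 are new. They address, for this architecture, the question of which structural statistics control transfer, listed as open by Navuluru et al. (2026). Compactness alone does not give such size bounds. For full neighborhood statistics, the corresponding bound is not even computable (Lyons et al., 2025).

**Tools.** Barron & Klusowski (2018) use homogeneity to turn a ReLU network into an average over paths of neurons, which they then sample. We apply the same idea to walks in the input graph, using Carathéodory's theorem and Maurey's sampling argument (Pisier, 1981). The convexity argument in Lemma C.1 resembles that of Alon et al. (2002). Our count of walks in PA graphs follows the method of Garavaglia & Stegehuis (2019). The eventually polynomial behavior of sum-aggregation networks, related to Proposition 7.2, was studied by Rosenbluth et al. (2023).

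## 9. Conclusion and discussion

For bounded-weight ReLU students and teachers, pattern-tree size determines exactly when accuracy on small graphs certifies accuracy on all sizes. For node tasks, training trees of polynomial size suffice for every test graph on this scale, and the degree of the polynomial must grow with depth.

The results have limits. They concern all bounded networks with low population risk, and do not identify the one that gradient descent finds. An error that is small compared with $T$ can still be large compared with a slowly growing target, such as the edge count. Theorem 6.1 uses all small trees, so it bounds the size of the training graphs and not their number. We have no general rate for graph tasks, and for $d\ge4$ the fixed-width exponent is determined only within a factor of two.

## References

- Alon, N., Hoory, S., and Linial, N. The Moore bound for irregular graphs. *Graphs Combin.*, 2002.
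- Barron, A. and Klusowski, J. Approximation and estimation for high-dimensional deep learning networks. Preprint, 2018.
- Berger, N., Borgs, C., Chayes, J., and Saberi, A. Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.*, 2014.
- Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- Garavaglia, A. and Stegehuis, C. Subgraphs in preferential attachment models. *Adv. Appl. Probab.*, 2019.
- van der Hofstad, R. *Random Graphs and Complex Networks*, Vols. 1 and 2. Cambridge, 2017 and 2024.
- Le, T. and Jegelka, S. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.
- Levin, E., Ma, Y., Díaz, M., and Villar, S. On transferring transferability. arXiv:2505.23599, 2025.
- Lyons, C., Terlov, G., and Vidnyánszky, Z. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215, 2025.
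- Morris, C. et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- Navuluru, S. K. et al. Unifying graph neural networks through a common layer equation. arXiv:2608.16097, 2026.
- Nerem, R. R., Chen, S., Dasgupta, S., and Wang, Y. Graph neural networks extrapolate out-of-distribution for shortest paths. Preprint, 2025.
- Nerem, R. R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Rosenbluth, E., Tönshoff, J., and Grohe, M. Some might say all you need is sum. *IJCAI*, 2023.
- Ruiz, L., Chamon, L., and Ribeiro, A. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- Wittig, S. et al. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
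- Xu, K. et al. How neural networks extrapolate: from feedforward to graph neural networks. *ICLR*, 2021.
- Yehudai, G., Fetaya, E., Meirom, E., Chechik, G., and Maron, H. From local structures to size generalization in graph neural networks. *ICML*, 2021. arXiv:2010.08853.

# Supplementary Material

## A. Proofs from Sec. 4

*Proof of Lemma 4.2.* Run $F$ and $F^*$ side by side and add a coordinate equal to $1$. At the input this value is the sum of the one-hot entries. Later it is copied by a self weight. Treat the biases as weights on this coordinate.

Each layer is now positively homogeneous and has Lipschitz constant at most some $\Lambda\lesssim1$. Dividing the states of layer $k$ by $\Lambda^k$ gives a homogeneous network. Let $\Psi$ undo this scaling and subtract the two outputs. For graph tasks, the last coordinate of $\mathbf H$ carries the readout biases. ∎

*Proof of Theorem 4.3.* We show by induction on $k$ that, for every $\varepsilon$, there is a finite partition of the pairs $(G,v)$ such that $\mathbf g^k$ varies by at most $\varepsilon$ on each cell, for every homogeneous network. For $k=0$, partition by feature.

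For the inductive step, take a partition for $k-1$ with accuracy $\varepsilon/3$. Suppose it has $J$ cells, and fix a representative of each. Classify $(G,v)$ by its own cell and by $J+1$ numbers: the weight $p_v$ in (1), and the total weight of its neighbors in each cell. Round these numbers down to multiples of $\varepsilon/(3J+3)$.

Replacing every $\mathbf g^{k-1}$ in (1) by its value at the representative changes $\mathbf g^k_v$ by at most $\varepsilon/3$, because the weights sum to one. After this replacement, two nodes of the same class differ by at most $\varepsilon/3$, because $\|\mathbf g^{k-1}\|\le1$. This completes the induction.

For a graph sample,

$$\frac{\mathbf H(G)}{L(G)}=\Big(\sum_v\frac{L_d(v)}{L(G)}\,\mathbf g^d_v,\ \frac1{L(G)}\Big),$$

and the same rounding applies to the cell weights and to $1/L(G)$. In both cases $(F-F^*)/L=\Psi(\mathbf H/L)$, and $\Psi$ is uniformly Lipschitz. ∎

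## B. Proofs from Sec. 5

We use the following *rescaling* here and in Appendix D. Multiply all weights by $\kappa\in(0,1]$ and the bias of layer $k$ by $\kappa^k$, counting the graph readout as layer $d+1$. This multiplies the output by a power of $\kappa$. Any network whose norms are $\lesssim1$ therefore lies in $\mathcal F$ after multiplication by a positive constant.

*Proof of Theorem 5.1.* (a) Take the partition of Theorem 4.3. For a cell $S$, put $\nu_n(S)=\mathbb E_{P_n}[(L/s)^q\mathbf 1_S]$. The vectors $\nu_n$ lie in a finite-dimensional space and have $\ell_1$ norm at most $2^{dq}M$. Hence there is an $N$ such that every $\nu_n$ is within $\ell_1$ distance $\varepsilon$ of some $\nu_{n'}$ with $n'\le N$.

We have $R_n=\mathbb E_{P_n}[(L/s)^q\varphi]$, where $\varphi=(|F-F^*|/L)^q$. Uniformly in $F$ and $F^*$, the function $\varphi$ is bounded and varies by $O(\varepsilon)$ on each cell. Thus $R_n-R_{n'}=O(\varepsilon(M+1))$. Since $\operatorname{gap}$ is nonincreasing and $\varepsilon$ is arbitrary, it tends to zero.

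(b) A width-one network computes $\sigma(L_d(v)/N^d-1)$. This vanishes on graphs with at most $N$ nodes, where $L_d\le N^d$. For graph tasks, sum it over the nodes. After rescaling, $F/s\ge c\,(N^{-d}T/s-1)$ for a constant $c>0$. The $q$-th moments of $F/s$ are therefore unbounded. ∎

*Proof of Theorem 5.2.* Put $\chi=m/(2m+\delta)=1/(\tau-1)$ and $\alpha=\lfloor d/2\rfloor+1$. The stated condition is $\chi\alpha<1$. Let $G_n$ be the PA graph on $n$ nodes. It has no isolated nodes, so $T(G_n)$ is comparable to $\omega(G_n)$. By Theorem 5.1, it suffices to show that $\mathbb E\,\omega(G_n)^2=O(n^2)$ when $\chi\alpha<1$, and that $\mathbb E\,\omega(G_n)/n\to\infty$ otherwise. Constants in this proof may depend on $m$ and $\delta$.

**Edge probabilities.** Prescribe the targets of $\ell$ distinct attachment steps, where the $a$-th is a step of node $j_a$ and has target $i_a<j_a$. We claim that this event has probability

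$$O_\ell\Big(\prod_ai_a^{-\chi}j_a^{\chi-1}\Big).\tag{2}$$

Let $x_i$ be the current degree of $i$ plus $\delta$. During the steps of node $t$, the total weight of the earlier nodes is $Z=(2m+\delta)t+O(1)$. For a vector $\mathbf k$ of nonnegative integers supported on these nodes, put

$$\Pi_{\mathbf k}=\prod_ix_i(x_i+1)\cdots(x_i+k_i-1).$$

An unprescribed step multiplies the conditional expectation of $\Pi_{\mathbf k}$ by $1+\sum_ik_i/Z$. At a step with prescribed target $i$, the indicator of that target times the new $\Pi_{\mathbf k}$ has conditional expectation $\Pi_{\mathbf k+\mathbf e_i}/Z$.

Apply these identities backwards in time, starting from $\mathbf k=0$. On reaching the moment when $i$ finished sending its own edges, its factor is a constant, since $x_i=m+\delta$. Each prescription contributes at most $O(1/j_a)\exp\sum_{i_a<t\le j_a}(\chi/t+O(t^{-2}))$. This proves (2). The deterministic edge $\{1,2\}$ changes only the constant.

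**Counting walks.** Let $J$ be a fixed connected graph with $k$ nodes. Order them from oldest to youngest, and let $Y_s$ consist of nodes $s,\dots,k$. Place node $s$ at a time in $[2^{a_s},2^{a_s+1})$, and put $g_1=a_1$ and $g_s=a_s-a_{s-1}$. By (2), the expected number of copies of $J$ in this order is at most a constant times

$$\sum_{g_s\ge0,\ \sum_sg_s\le\log_2n}2^{\sum_sg_s\psi(Y_s)},\qquad\psi(Y)=|Y|-e(Y)-(1-\chi)\,e(Y,Y^c).\tag{3}$$

Here $e(Y)$ counts edges inside $Y$, and $e(Y,Y^c)$ counts edges leaving it.

Connectivity gives $\psi(Y_1)\le1$. For $s\ge2$, every component of $J[Y_s]$ has an edge leaving $Y_s$, so it contributes at most $\chi$. Thus $\psi(Y_s)$ is at most $\chi$ times the independence number of $J$.

Suppose $\chi\alpha<1$. The graph traced by a walk of length $d$ has independence number at most $\alpha$. Summing (3) first over $g_1$ leaves $O(n)$ times convergent geometric series. Pairs of node-disjoint walks therefore contribute $O(n^2)$, since (2) is a product. Two intersecting walks trace a connected graph with independence number at most $2\alpha$. Then every $\psi(Y_s)<2$, so (3) is again $O(n^2)$.

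**Divergence.** Suppose $\chi\alpha\ge1$, so that $\alpha\ge2$. Walks that alternate between the neighbors of $v$ and $v$ itself give $\omega(G_n)\ge\sum_v\deg(v)^\alpha$.

Before merging parallel edges, the expected fraction of nodes of degree $k$ tends to a limit $p_k=\Theta(k^{-\tau})$ (van der Hofstad, 2017; 2024). By (2), the expected number of merged edges is $O(\sum_{i<j\le n}i^{-2\chi}j^{2\chi-2})=o(n)$, so the limit is unchanged. Since $\alpha\ge\tau-1$, the series $\sum_kk^\alpha p_k$ diverges. Fatou's lemma finishes the proof. ∎

## C. Proof of Theorem 6.1

We need three lemmas. The first says that a large pattern tree has most of its nodes in its last two levels.

**Lemma C.1.** *If $d\ge2$ and $v$ is not isolated, then $\omega_{d-2}(v)\le\omega_d(v)^{1-1/(d-1)}$.*

*Proof.* Put $\rho=\omega_d(v)/\omega_{d-2}(v)$. Choose $(v_0,\dots,v_{d-2})$ uniformly among the walks of length $d-2$ from $v$. Inserting a bounce at a fixed position $i$ produces distinct walks of length $d$, so $\mathbb E\deg(v_i)\le\rho$. The probabilities of these walks under simple random walk sum to one. By Jensen's inequality,

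$$\frac1{\omega_{d-2}(v)}=\mathbb E\prod_{i<d-2}\frac1{\deg(v_i)}\ge\exp\Big(-\sum_{i<d-2}\mathbb E\log\deg(v_i)\Big)\ge\rho^{-(d-2)}.$$

Hence $\omega_d(v)\le\rho^{d-1}$, which is the claim. ∎

Fix the homogeneous network that Lemma 4.2 gives for $F-F^*$.

**Lemma C.2.** *Let $u$ be non-isolated and $2\le k\le d$. Put $\mathbf Z(y)=(\mathbf h^j_y,\omega_j(y))_{0\le j<k}$. There are $y_1,\dots,y_D\in\mathcal N(u)$ and $a_1,\dots,a_D\ge0$ with*

$$\sum_la_l\,\omega_{k-1}(y_l)=\omega_k(u),\qquad\Big\|\sum_la_l\mathbf Z(y_l)-\sum_{y\in\mathcal N(u)}\mathbf Z(y)\Big\|\le\eta\,\omega_k(u),$$

*in each of two regimes: (a) $D\lesssim_w1$ and $\eta=0$; (b) any $D\ge1$ and $\eta\lesssim D^{-1/2}$.*

*Proof.* Part (a) is Carathéodory's theorem for cones. For (b), draw the $y_l$ independently with probabilities $\omega_{k-1}(y)/\omega_k(u)$, and set $a_l=\omega_k(u)/(D\omega_{k-1}(y_l))$. The first identity always holds, and $\sum_la_l\mathbf Z(y_l)$ is unbiased. Since $\|\mathbf Z(y)\|\lesssim\omega_{k-1}(y)$, its mean squared error is $\lesssim\omega_k(u)^2/D$. ∎

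**Lemma C.3.** *Let $d\ge2$, let $v$ be a non-isolated node of $G$, and let $t>0$. In either regime of Lemma C.2 there is a tree with root $v'$ and at most $2t\omega_d(v)+(d+1)D^{d-1}$ nodes such that*

$$\|\mathbf h^d_{v'}-t\mathbf h^d_v\|\lesssim D^{d-1}+tT_{d-2}(v)+\eta t\omega_d(v),\qquad T_d(v')\lesssim D^{d-1}+t\omega_d(v).$$

*Proof.* **The skeleton.** We call depths $0,\dots,d-2$ the skeleton. Each skeleton node $x$ has a source $\pi(x)\in V(G)$, the feature of that source, and a multiplier $t_x\ge0$. The root has source $v$ and multiplier $t$.

For $x$ at depth $i$, apply Lemma C.2 with $u=\pi(x)$ and $k=d-i$. This gives $D$ pairs $(y_l,s_l)$, where $s_l=t_xa_l$. If $i\le d-3$, these are the sources and multipliers of the children of $x$.

**The last two levels.** If $i=d-2$, do the following for each pair $(y,s)$. Let $f=s-\lfloor s\rfloor$, and let $n_c(y)$ count the neighbors of $y$ with feature $c$.

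- Attach to $x$ exactly $\lfloor s\rfloor$ children with the feature of $y$. Give each of them leaves carrying the features of $\mathcal N(y)\setminus\{u\}$. Since $x$ has the feature of $u$, their states at layers $0$ and $1$ equal those of $y$.
- Attach one more child with the feature of $y$, and give it $\lfloor fn_c(y)\rfloor$ leaves of each feature $c$. By homogeneity, its states at layers $0$ and $1$ are within $|C|+2$ of $f$ times those of $y$.

**Size.** Put $\mu_{i,j}=\sum t_x\omega_j(\pi(x))$, summed over depth $i$. For $i=d-1$, sum over the pairs $(y,s)$ instead. Lemma C.2 gives $\mu_{i,d-i}=t\omega_d(v)$. It also gives $\mu_{i+1,j}\le\mu_{i,j+1}+\eta t\omega_d(v)$ for $j<d-i$. Therefore

$$\mu_{i,0}\le t\omega_i(v)+i\eta t\omega_d(v).\tag{4}$$

Depth $d$ has at most $\mu_{d-1,1}=t\omega_d(v)$ nodes. Depth $d-1$ has at most $\mu_{d-1,1}+D^{d-1}$, and the skeleton has at most $dD^{d-2}$. This proves the size bound.

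**Error.** For a skeleton node $x$ at depth $i$ and $k\le d-i$, put $e_k(x)=\|\mathbf h^k_x-t_x\mathbf h^k_{\pi(x)}\|$. Clearly $e_0(x)\le1+t_x$.

At layer $k\ge1$, a non-root $x$ receives an unwanted message from its parent. Consider a walk of length at most $k-1\le d-i-1$ from that parent. Each of its steps starts at depth at most $d-3$, where degrees are at most $D+1$. The parent thus has $L_{k-1}\le(D+2)^{d-i-1}$, which bounds the message. The Lipschitz property now gives

$$e_k(x)\le e_{k-1}(x)+\sum_{x'}e_{k-1}(x')+r(x),$$

where $x'$ ranges over the children of $x$ in the skeleton and

$$r(x)=(D+2)^{d-i-1}+\eta\,t_x\omega_{d-i}(\pi(x))+\mathbf 1_{\{i=d-2\}}D(|C|+2).$$

When this recursion is unrolled from $e_d(v')$, each $e_0(x)$ and each $r(x)$ occurs at most $2^d$ times. There are $D^i$ skeleton nodes at depth $i$. Together with (4), this gives

$$e_d(v')\le2^d\sum_x\big(1+t_x+r(x)\big)\lesssim D^{d-1}+tT_{d-2}(v)+\eta t\omega_d(v).$$

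The same argument applies to the scalar states $L_k$. They obey the recursion with $\Phi(x,y)=x+y$, and they are linear combinations of the $\omega_j$, which Lemma C.2 also approximates. So $|L_d(v')-tL_d(v)|$ satisfies the same bound, which gives the estimate for $T_d(v')$. ∎

*Proof of Theorem 6.1.* By Lemma 4.2, we may assume that $N$ exceeds a suitable constant.

Suppose first that $T_d(v)\le N$. The tree of non-backtracking walks of length at most $d$ from $v$ has at most $N$ nodes. Its root has the same $d$-pattern as $v$, and hence the same outputs and the same $T_d$. The hypothesis gives error at most $\gamma T_d(v)$. From now on, assume $T_d(v)>N$.

If $d=1$, put $t=(N-1)/\deg(v)<1$. Take a star whose center $v'$ has feature $c_v$ and $\lfloor tn_c(v)\rfloor$ leaves of each feature $c$. Then $\|\mathbf h^1_{v'}-t\mathbf h^1_v\|\le|C|+1$. Applying $\Psi$ and dividing by $t$ gives the claim.

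If $d\ge2$, apply Lemma C.3 with $t=N/(4\omega_d(v))$. Provided $(d+1)D^{d-1}\le N/2$, the tree has at most $N$ nodes and $|\Psi(\mathbf h^d_{v'})|\le\gamma T_d(v')\lesssim\gamma N$. Since $\Psi$ is homogeneous and Lipschitz,

$$|F(G,v)-F^*(G,v)|\lesssim\Big(\gamma+\frac{D^{d-1}}N+\eta\Big)T_d(v)+T_{d-2}(v).$$

Moreover $\omega_d(v)>N/(d+1)$, so Lemma C.1 gives $T_{d-2}(v)\lesssim N^{-1/(d-1)}T_d(v)$. Regime (a) yields both fixed-width bounds. Regime (b) with $D=\lfloor N^{2/(2d-1)}\rfloor$ yields the bound for all widths. ∎

## D. Proof of Theorem 6.2

By rescaling, it suffices to use weights and widths that are bounded independently of $N$.

For $d\le2$, take $F=\sigma(\deg(v)/N-1)$. It vanishes on graphs with at most $N$ nodes. At the center of a star with $2N$ leaves, $F=1$ and $T_d\le4N+1$.

Now let $d=2r+1\ge3$. Even depths are treated at the end. Put $K=\max\{16,\lceil2N^{1/(r+1)}\rceil\}$, so that $N\le(K/2)^{r+1}$.

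**The test tree.** The tree $H$ has levels $0,\dots,d$. Its root has $2K$ children, half with sign $+$ and half with sign $-$. Descendants inherit the sign. Nodes at levels $1,3,\dots,d-2$ are *hubs* and have $K$ children. Nodes at levels $2,4,\dots,d-1$ are *connectors* and have one child.

The feature of a node records its level and sign, which uses $2d+1$ features. In any other graph, a node's level and type are read from its feature. Unused features count as level $d$.

**Good nodes.** For a feature $c$ of level below $d$, let $m_{cc'}\in\{0,1,K\}$ be the number of $c'$-neighbors of a $c$-node in $H$. In an arbitrary graph, a node $x$ with such a feature $c$ is *good* if, for every $c'$,

$$n_{c'}(x)=0\ \text{ when }m_{cc'}=0,\qquad m_{cc'}/2<n_{c'}(x)<2m_{cc'}\ \text{ otherwise}.$$

All other nodes are *bad*. We use the following consequences.

- A good node has neighbors only at adjacent levels. Unless its level is $0$, exactly one of them, its parent, is at the previous level. The others are its children.
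- A good connector has degree $2$. A good hub has between $K/2$ and $2K$ children. A good node of level $0$ has between $K$ and $4K$ children.
- From a good hub, at most $(8K)^j$ walks of length $2j$ visit only good nodes.

**The network.** For each pair $c,c'$ as above, abbreviate $\iota=\mathbf 1_{\{c_x=c\}}$, $n=n_{c'}(x)$ and $m=m_{cc'}$, and form

$$\begin{cases}\sigma(n-1+\iota)-\sigma(n-1),&m=0,\\2\sigma(\iota-n/m)+\sigma(n/m-2+\iota)-\sigma(n/m-2),&m>0.\end{cases}$$

Let $\beta(x)$ be the sum of these terms and the indicator of level $d$. This is a linear combination of first-layer neurons with bounded weights. It is nonnegative, is at least $1$ on bad nodes, and vanishes on levels $0,\dots,d-1$ of $H$.

Give a connector of level $2i$ and sign $\pm$ the charge $\xi=\pm(-1)^i$. All other nodes have charge $0$. The quantity

$$Q(y)=\sigma\big((A^2\xi)_y-1\big)+\sigma\big(-(A^2\xi)_y-1\big)$$

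is a sum of two second-layer neurons. It vanishes at the root of $H$ by symmetry. It also vanishes at connectors of $H$ of level at most $d-3$, where the contributions of the two adjacent hubs cancel up to $\pm1$. In any graph, a good hub $x$ has $|(A\xi)_x|>K/2-1$. Since $K\ge16$, we obtain:

> $(\ast)$ If a good connector $y$ joins a good hub to a node of degree less than $K/8$, then $Q(y)\ge K/4$.

Let $S(v)$ count the walks of length $d-2$ from $v$ that end at level $d-2$. Define

$$P=A^{d-2}\beta+A^{d-1}\beta+A^{d-3}Q,\qquad F=\sigma(S-\lambda P),$$

where $\lambda$ will depend only on $d$. Nonnegative quantities pass through ReLU unchanged, so $F$ has depth $d$, bounded width and bounded weights.

At the root of $H$ we have $P=0$ and $S=2K^r$. From any odd-level node of $H$ there are at most $4K$ walks of length two, so the root has $\omega_d\le2K(4K)^r$. Hence $F\gtrsim T_d/K$ there, as required.

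It remains to show that $S(v)\le\lambda P(v)$ at every node $v$ of a graph with at most $N$ nodes. We split the walks counted by $S(v)$ into two kinds. Below, $P$ means $P(v)$.

**Walks that visit a bad node.** Fix the time $t$ of the last visit to a bad node $b$. If $t=d-2$, there are at most $P$ such walks. Otherwise, at every later time $t'$ the walk is at a good node whose level is at least $t'$ and has the parity of $t'$. This is because it must reach level $d-2$ at time $d-2$.

*Case 1: $t$ is even.* The next node is a good hub $x$, and $2j=d-3-t$ steps remain after it. For fixed $b$ and $x$ there are at most $A^t_{vb}(8K)^j$ walks. On the other hand, one can move from $b$ to $x$, bounce $j$ times, and return to $b$. This gives at least $A^t_{vb}(K/2)^j$ walks of length $d-1$ ending at $b$, distinct for distinct $x$. The total is thus at most $16^jP$.

*Case 2: $t$ is odd.* The next node is a good connector $y$. It is followed by its other neighbor $x$, a good hub, and $2j=d-4-t$ steps remain. For fixed $b$ and $y$ there are at most $A^t_{vb}(8K)^j$ walks.

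If $\deg(b)\ge K/8$, bouncing at $b$ gives $A^{d-2}_{vb}\ge A^t_{vb}\deg(b)(K/8)^j$. There are at most $\deg(b)$ choices of $y$, so these walks number at most $64^jP$.

If $\deg(b)<K/8$, then $Q(y)\ge K/4$ by $(\ast)$. Moving to $y$ and $x$, bouncing $j-1$ times and returning to $y$ gives $A^{d-3}_{vy}\ge A^t_{vb}(K/2)^{j-1}$. This inequality also holds for $j=0$. Since $y$ determines $b$, these walks number at most $2\cdot16^jP$.

Summing over $t$, the walks of the first kind number $\lesssim P$.

**Walks that visit only good nodes.** Suppose there is one. Then $v$ is good and has even level. Put $Z=K$ if its level is $0$, and $Z=1$ if it is a connector. There are at most $4Z(8K)^{r-1}$ such walks, so it suffices to prove

$$P\gtrsim ZK^{r-1}.\tag{5}$$

First suppose that $v$ is a connector whose child $b$ is bad. Its parent must then be good. If $\deg(b)\ge K/8$, then $P\ge A^{d-2}_{vb}\ge(K/8)^{r-1}$. Otherwise $(\ast)$ and bounces at the parent give $P\ge A^{d-3}_{vv}Q(v)\ge(K/2)^{r-2}K/4$. Either way (5) holds.

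In the remaining cases, start at $v$ and repeatedly move to a uniformly random child. Stop at the first bad node, or after $2r$ steps. A trajectory of length $t$ has probability at most $Z^{-1}(2/K)^{\lfloor t/2\rfloor}$.

If $v$ is a connector, the trajectory always ends at a bad node, because level $d$ is bad. If $v$ has level $0$, trajectories that end at good nodes have distinct endpoints, because parents are unique. Their total probability is at most $NK^{-1}(2/K)^r\le1/2$. Hence, for some $t\le2r$, at least $Z(K/2)^{\lfloor t/2\rfloor}/(4r)$ trajectories end at a bad node at time $t$.

All of them pass through one fixed node of degree more than $K/2$. This node is $v$ if $v$ has level $0$, and the good child of $v$ otherwise. Insert $j$ bounces there, where $t+2j\in\{d-2,d-1\}$. The resulting walks are distinct and each contributes at least $1$ to $P$. Since $\lfloor t/2\rfloor+j\ge r-1$, this proves (5).

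Thus $S\le\lambda P$ for a suitable $\lambda=\lambda(d)$, and $F$ vanishes on all graphs with at most $N$ nodes.

**Even depth.** For depth $2r+2$, add one layer computing $F'(v)=\sum_{u\in\mathcal N(v)}F(u)$. It vanishes on the same graphs. At a child of the root of $H$, we have $F'\ge2K^r$ and $\omega_{2r+2}\le(4K)^{r+1}$. The ratio is again $\gtrsim1/K$. For both parities, $r+1$ is half the depth rounded up, which completes the proof. ∎
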